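# On the exact asymptotic minimax risk for the second order parameter of heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bias reduction and threshold selection for heavy-tailed data rely on the second order parameter $\rho$. Many estimators of $\rho$ are known, and it is natural to ask whether a best one exists. We answer this question in an asymptotic minimax sense, for a given number $k$ of upper order statistics and a given range $[\rho_{\min},0]$. In our model the local tail index satisfies an envelope condition, departs from a constant with signal-to-noise ratio at least $\Lambda$, and has a shape within an $L^2$ angle $\kappa$ of the second order shape. The minimax probability of a one-sided error larger than $\varepsilon$ on $\log(1-2\rho)$ is shown to be the standard Gaussian tail probability at $(1+o(1))z$, where
$$z=\Lambda\sin\big(\arctan(\tanh(\varepsilon/2))-\kappa\big).$$
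This holds when $\Lambda\to\infty$, $\Lambda=o(\sqrt k/\log^3k)$, $\liminf z>0$ and $\limsup 2\varepsilon<\log(1-2\rho_{\min})$. Both $\varepsilon$ and $\kappa$ may be fixed or may vanish. A single explicit estimator, which does not depend on $\varepsilon$, $\kappa$ or $\Lambda$, attains the bound in all these regimes. Least squares and the usual invariant estimators built on finitely many power kernels do not. We also obtain an exponential error bound that needs no third order condition and, under a third order condition with negligible bias, a central limit theorem with the efficient variance.

**Keywords:** Extreme-value theory; Heavy-tailed distribution; Second order parameter; Minimax risk; Moderate deviations.

**AMS Subject Classifications** 62G32 - 62C20 - 62G20 - 60F10

## 1 Introduction

Inference on a heavy tail uses the largest observations of a sample, and its quality depends on how quickly the tail approaches a Pareto shape; see [17] for background. Let $X_1,\dots,X_n$ be independent with distribution function $F$, let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics, and put $U(t)=F^{\leftarrow}(1-1/t)$. The tail is heavy when $U(t)=t^\gamma\ell(t)$ with $\gamma>0$ and $\ell$ slowly varying. The second order condition asks for a number $\rho<0$ and a function $A(t)\to0$, eventually of constant sign, such that
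$$\lim_{t\to\infty}\frac{\log\ell(\lambda t)-\log \ell(t)}{A(t)}=K_\rho(\lambda):=\frac{\lambda^\rho-1}{\rho},\qquad\lambda>0.\tag{1}$$
The parameter $\rho$ enters reduced-bias estimators of $\gamma$ [4] and the choice of the number $k$ of order statistics. Estimators of $\rho$ were proposed in [6, 13, 14, 15], among others.

Deme, Gardes and Girard [9] showed that these estimators share one construction: a location and scale invariant function is applied to a finite vector of tail statistics. Typical coordinates of this vector are powers of
$$R_k(\tau)=\frac1k\sum_{j=1}^k\tau\Big(\frac j{k+1}\Big)^{\tau-1}Z_j,\qquad Z_j=j\log\frac{X_{n-j+1,n}}{X_{n-j,n}},\qquad \tau\ge1.\tag{2}$$
They proved asymptotic normality under a third order condition, and asked for a criterion by which the many tuning parameters could be chosen optimally.

For $\gamma$, optimality is well understood. One knows minimax rates [5, 18], sharp minimax bounds [11], optimal large deviation behavior [16], and bounds for honest confidence sets when $\rho$ is unknown [20]. For $\rho$ itself, the closest result we know is due to Zhou [20], who shows that consistent estimation is impossible in the local experiment where $\sqrt kA(n/k)$ stays bounded. We know of no exact risk bound.

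In this paper we compute the asymptotic minimax risk over all estimators of $\rho$, in the model of Section 2, and exhibit an estimator that attains it. Fix $\rho_{\min}<0$ and write
$$\eta(\rho)=\log(1-2\rho),\qquad L=\eta(\rho_{\min}).$$
Under (1), the mean of $Z_j$ is close to $\gamma+A(n/k)(j/k)^{-\rho}$. Location and scale invariance reduce the function $u^{-\rho}$ to its centered and normalized version in $L^2(0,1)$,
$$f_t(u)=\frac{\sqrt{1-2\rho}}{|\rho|}\big((1-\rho)u^{-\rho}-1\big)\ \text{ for }t=\eta(\rho)>0,\qquad f_0(u)=1+\log u.\tag{3}$$
Our approach rests on two facts. The first is that the problem has a third invariance:
$$\langle f_s,f_t\rangle=\frac1{\cosh((s-t)/2)},\tag{4}$$
so that $\eta$ behaves as a location parameter. The second is that the angle between $f_s$ and $f_t$ is a concave function of $|s-t|$. Concavity makes the optimal tests for different accuracies compatible with one another, and one estimator can then match them all. This estimator is
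$$\hat\rho_n=\underset{\rho\in[\rho_{\min},0]}{\arg\min}\ \max_{r\in[\rho_{\min},0]}\ (1-2r)\Big(\frac{R_k(1-r)-R_k(1)}{r}\Big)^2\Big\{1+\Big(\frac{\rho-r}{1-\rho-r}\Big)^2\Big\}.\tag{5}$$
The ratio is extended by continuity at $r=0$, the smallest minimizer is taken, and $\hat\rho_n=0$ if $X_{n-k,n}\le0$. Like the estimators of [9], $\hat\rho_n$ is a location and scale invariant function of the statistics (2), but it uses a continuum of them.

Several ingredients come from earlier work. The one-sided error criterion is Huber's [19]. Its reduction to a least favorable pair is classical [10, 19], and related arguments were used for $\gamma$ in [11]. Building estimators from pairwise tests is an idea of Le Cam and Birgé, see [3], and the attainability of two-point bounds in location models is studied in [7]. The agreement of efficiency with robustness in small $L^2$ neighborhoods goes back to Beran [2]. The unnormalized inner products behind (4) are standard, see [20], and the kernel (4) is familiar from random polynomials [8].

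The main results are stated in Section 2, and the properties of the kernel statistics on which they rest in Section 3. Section 4 gives applications to fixed distributions. Other estimators are discussed in Section 5. Proofs are collected in Section 6.

## 2 Main results

Throughout, $k=k_n\to\infty$, $k/n\to0$, and $m_n\to0$ is a positive sequence. Inner products and norms without subscript are those of $L^2(0,1)$, and $\bar\Phi$ is the standard Gaussian survival function. We consider distributions satisfying the following condition.

**(U)** There exist $a>0$, $c\in\mathbb R$ and a measurable function $g$ on $(0,2]$, with $\int_0^1g=0$ and $|g(u)|\le\min(1,m_n/u)$, such that
$$\log U\Big(\frac n{ku}\Big)=c+a\int_u^1(1+g(v))\frac{dv}v,\qquad 0<u\le2.\tag{6}$$

Thus $a(1+g(u))$ is the local index $tU'(t)/U(t)$ at $t=n/(ku)$, and $a$ is its average above the threshold. Nothing is assumed below the quantile of order $1-2k/n$. Define
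$$\Lambda(F)=\sqrt k\,\|g\|,\qquad\kappa(F,\rho)=\arccos\frac{|\langle g,f_{\eta(\rho)}\rangle|}{\|g\|}.$$
The first number is the signal-to-noise ratio of the departure from a Pareto tail. The second is the relative error of the second order approximation. It replaces the third order condition and puts no constraint on the form of that error.

Given $\Lambda_n>0$ and $\kappa_n\ge0$, let $\mathcal P_n$ be the set of pairs $(F,\rho)$ such that $\rho\in[\rho_{\min},0]$, $F$ satisfies **(U)**, $\Lambda(F)\ge\Lambda_n$ and $\kappa(F,\rho)\le\kappa_n$. Let $\mathcal P_n^*\subset\mathcal P_n$ consist of the pairs for which $F$ is heavy-tailed and satisfies (1) with parameter $\rho$. For an estimator $\tilde\rho\le0$ and an accuracy $\varepsilon_n>0$, the risk over a class $\mathcal P$ is
$$\mathcal R_n(\tilde\rho,\mathcal P)=\sup_{(F,\rho)\in\mathcal P}\max\Big\{\mathbb P_F\big(\eta(\tilde\rho)>\eta(\rho)+\varepsilon_n\big),\ \mathbb P_F\big(\eta(\tilde\rho)<\eta(\rho)-\varepsilon_n\big)\Big\}.\tag{7}$$
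Finally, put
$$\phi(x)=\arctan\big(\tanh(x/2)\big),\qquad z_n=\Lambda_n\sin\big(\phi(\varepsilon_n)-\kappa_n\big).$$
The lower bound uses two assumptions. The first says that the envelope leaves room for the signal.

**(H1)** $\Lambda_n/\sqrt k=o(m_n)$.

**(H2)** $\limsup\varepsilon_n<L/2$, $\ \kappa_n<\phi(\varepsilon_n)$ and $\liminf z_n>0$.

**Theorem 1.** *If **(H1)** and **(H2)** hold, then*
$$\inf_{\tilde\rho}\mathcal R_n(\tilde\rho,\mathcal P_n^*)\ge\bar\Phi\big((1+o(1))z_n\big),$$
*where the infimum is over all estimators based on the whole sample.*

One more assumption is needed to attain this bound.

**(H3)** $\Lambda_n\to\infty$ and $z_n\log^3k=o(\sqrt k)$.

**Theorem 2.** *If **(H1)**–**(H3)** hold, then the estimator (5) satisfies*
$$\mathcal R_n(\hat\rho_n,\mathcal P_n)=\bar\Phi\big((1+o(1))z_n\big).$$
*Consequently, the minimax risks over $\mathcal P_n$ and over $\mathcal P_n^*$ are both $\bar\Phi((1+o(1))z_n)$.*

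The estimator depends on $k$ and $\rho_{\min}$ only. It is therefore optimal in all of the following regimes at once.

- If $\kappa_n=0$ and $\varepsilon_n=x/\Lambda_n$ with $x>0$, the risk tends to $\bar\Phi(x/2)$. This is efficiency in the classical sense.
- If $\kappa_n=y/\Lambda_n$ and $\varepsilon_n=x/\Lambda_n$ with $x>2y$, the risk tends to $\bar\Phi(x/2-y)$. This is the best possible trade-off between bias and variance.
- If $\varepsilon$ is fixed and $\kappa_n\to0$, the logarithm of the risk is equivalent to $-\Lambda_n^2(1-1/\cosh\varepsilon)/4$. This is the optimal error exponent.
- If $\varepsilon$ and $\kappa<\phi(\varepsilon)$ are fixed, the risk still vanishes exponentially in $\Lambda_n^2$. The proof of Theorem 1 shows that for $\kappa>\phi(\varepsilon)$ every estimator has risk at least $1/2$ for large $n$.

## 3 Properties of the kernel statistics

For a function $h$ on $(0,1]$, write $h_j=h(j/(k+1))$ and $Y(h)=k^{-1/2}\sum_{j=1}^kh_jZ_j$. Since $1+\tanh^2(x/2)=1/\cos^2\phi(x)$, definition (5) says that $\hat\eta=\eta(\hat\rho_n)$ minimizes over $[0,L]$ the function
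$$M(x)=\max_{t\in[0,L]}\frac{|Y(f_t)|}{\cos\phi(|t-x|)}.\tag{8}$$

Fix $\eta\in[0,L)$. For $t\in(\eta,L]$, $s\in\{-1,1\}$ and $\omega\in[0,\pi/2]$, let
$$\vartheta_t=2\phi\Big(\frac{t-\eta}2\Big),\qquad e_t=\frac{f_t-\cos\vartheta_t\,f_\eta}{\sin\vartheta_t},\qquad h_{t,s,\omega}=s\cos\omega\;e_t-\sin\omega\;f_\eta .$$
Put $w(u)=1-\log u$. Let $\mathcal H$ be the set of continuously differentiable functions $h$ on $(0,1]$ with $|h(u)|+|uh'(u)|\le C_0w(u)^2$, where $C_0$ is a large constant depending only on $L$.

**Lemma 1.** *The functions $f_t$ are orthogonal to constants and satisfy (4). The angle between $f_s$ and $f_t$ is $2\phi(|s-t|/2)$. The function $\phi$ is increasing and strictly concave from $[0,\infty)$ onto $[0,\pi/4)$. The function $e_t$ is a unit vector orthogonal to $f_\eta$, extends smoothly to $t=\eta$, and satisfies $|\partial_te_t|\le C_0w^3$. All the functions $f_t$ and $h_{t,s,\omega}$ belong to $\mathcal H$.*

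The next lemma is deterministic and explains the weight in (8). An error of size $\varepsilon$ forces the data across a hyperplane whose angle with $f_\eta$ is at least $\phi(\varepsilon)$. Moreover, only one hyperplane is critical.

**Lemma 2.** *Let $\varepsilon>0$ and $\sigma\in\{-1,1\}$. If $\hat\eta>\eta+\varepsilon$, there is a triple $(t,s,\omega)$ with $\omega\ge\phi(\varepsilon)$ and $\sigma Y(h_{t,s,\omega})\ge0$. It can be chosen so that, for every $\zeta>0$,*
$$\text{either}\quad s=1\ \text{ and }\ |t-\eta-2\varepsilon|\le\zeta,\qquad\text{or}\quad\omega\ge\phi(\varepsilon)+c_\zeta,$$
*where $c_\zeta>0$ depends only on $\zeta$ and $L$.*

To cover distributions without a density, we say that **(U)** holds *with remainder $b_n$* if the two sides of (6) differ by at most $ab_n/\sqrt k$ on $(0,2]$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Lemma 3.** *Suppose **(U)** holds with remainder $b_n$. On a suitable probability space there exist independent standard exponential variables $\xi_j$, an event $\Omega$ with $\mathbb P(\Omega^c)\le e^{-k/4}$, and a variable $\Upsilon\ge0$ such that, on $\Omega$ and for all $h\in\mathcal H$,*
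$$\big|Y(h)/a-\sqrt k\,\langle1+g,h\rangle-W(h)\big|\le\Upsilon,\qquad W(h):=k^{-1/2}\sum_{j=1}^kh_j(\xi_j-1).$$
*For all $p\ge2$, and with $C$ depending only on $L$,*
$$\|\Upsilon\|_p\le C\big(m_n^{1/4}\sqrt p+pk^{-1/2}\log^3k+b_n\big).$$

Together, these lemmas give deviation bounds for $\hat\eta$.

**Proposition 1.** *Let $F_n$ satisfy **(U)** with remainder $b_n$, and suppose $\Lambda(F_n)\to\infty$. Let $\rho_n\in[\rho_{\min},0]$ and $\varepsilon_n>0$, and put*
$$z_n'=\Lambda(F_n)\sin\big(\phi(\varepsilon_n)-\kappa(F_n,\rho_n)\big).$$
*Let $p_n$ be the larger of the two probabilities in (7) at $(F_n,\rho_n)$.*

*(i) If $b_n\to0$ and $\liminf z_n'\ge z$ for some $z\in\mathbb R$, then $\limsup p_n\le\bar\Phi(z)$.*

*(ii) If $z_n'\ge y_n\to\infty$, $b_n=o(y_n)$ and $y_n\log^3k=o(\sqrt k)$, then $p_n\le\exp(-(1+o(1))y_n^2/2)$.*

## 4 Applications

### 4.1 Distributions satisfying the second order condition

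Let $F$ be a fixed heavy-tailed distribution satisfying (1) with $\rho\in(\rho_{\min},0)$. No density is required. Assume that $\sqrt k\,|A(n/k)|\to\infty$, and put
$$\Lambda_n^*=\frac{\sqrt k\,|\rho A(n/k)|}{\gamma(1-\rho)\sqrt{1-2\rho}}.$$

**Corollary 1.** *If, in addition, $A(n/k)\log^3k\to0$, then for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\frac1{(\Lambda_n^*)^2}\log\mathbb P\Big(\Big|\log\frac{1-2\hat\rho_n}{1-2\rho}\Big|>\varepsilon\Big)\le-\frac14\Big(1-\frac1{\cosh\varepsilon}\Big).$$

For the limit law we use the usual third order condition, which is (C2) in [9].

**(C)** There exist $\beta<0$ and a function $B(t)\to0$, eventually of constant sign, such that for all $\lambda>0$,
$$\lim_{t\to\infty}\frac1{B(t)}\Big(\frac{\log\ell(\lambda t)-\log\ell(t)}{A(t)}-K_\rho(\lambda)\Big)=\int_1^\lambda s^{\rho-1}K_\beta(s)\,ds.$$

**Corollary 2.** *If **(C)** holds and $\sqrt kA(n/k)B(n/k)\to0$, then $\Lambda_n^*(\hat\eta-\eta(\rho))\xrightarrow{d}\mathcal N(0,4)$. Equivalently,*
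$$\sqrt kA(n/k)(\hat\rho_n-\rho)\xrightarrow{d}\mathcal N\Big(0,\ \frac{\gamma^2(1-\rho)^2(1-2\rho)^3}{\rho^2}\Big).\tag{9}$$

No condition on $\sqrt kA^2(n/k)$ is needed. By Theorem 1 with $\kappa_n=0$, neither the exponent in Corollary 1 nor the Gaussian error probabilities in Corollary 2 can be improved uniformly over $\mathcal P_n^*$.

### 4.2 Two examples

**Example 1.** The asymptotically optimal level $k_0$ of the Hill estimator satisfies $k_0A^2(n/k_0)\to\gamma^2(1-\rho)^2/(2|\rho|)$. At this level,
$$(\Lambda_n^*)^2\to\frac{|\rho|}{2(1-2\rho)}<\frac14 .$$
Theorem 1 allows bounded $\Lambda_n$. On a class with this signal strength, every estimator therefore has limiting risk above $\bar\Phi(1/\sqrt8)>0.36$, for any fixed $\varepsilon<L/2$ and even when $\kappa_n=0$.

Now suppose $\rho_{\min}<-1$ and take $\varepsilon=\frac12\log3$, so that $\phi(\varepsilon)=\pi/12$. A limiting risk of $5\%$ requires $\liminf\Lambda_n\ge6.35$. When $\rho=-1$, this signal strength is reached only at about $k=6.2\,k_0$.

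**Example 2.** The class $\mathcal P_n$ includes the boundary shape $\rho=0$. For a lognormal distribution, the local index decreases, and the derivative of its logarithm with respect to $\log t$ is equivalent to $-1/(2\log t)$. Hence **(U)** holds with $m_n$ of order $1/\log(n/k)$, and $2\log(n/k)\,g\to f_0$ in $L^2$ by dominated convergence. Proposition 1 gives $\hat\rho_n\to0$ in probability as soon as $\sqrt k/\log(n/k)\to\infty$.

More generally, for $\rho_0\in(\rho_{\min},0)$, comparing $\hat\eta$ with $\varepsilon=\eta(\rho_0)/2$ tests the shape $\rho=0$ against $\rho\le\rho_0$. Under **(H1)**–**(H3)**, both error probabilities are at most $\bar\Phi((1+o(1))z_n)$, uniformly over the corresponding parts of $\mathcal P_n$.

## 5 Comparison with other estimators

### 5.1 Least squares and finite families

The estimators of [13] have asymptotic variance $\gamma^2(1-\rho)^6(2\rho^2-2\rho+1)/\rho^2$. For $\rho=-1/4$, $-1$ and $-2$, this is $1.18$, $2.96$ and $8.42$ times the variance in (9). Variance alone, however, does not determine the risk (7). Consider two types of competitors.

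**(a)** A maximizer of $|Y(f_{\eta(\rho)})|$ over $[\rho_{\min},0]$. Up to replacing Riemann sums by integrals, this is the least squares fit of $\gamma+b(j/(k+1))^{-\rho}$ to the $Z_j$, as in the regression models of [1, 12].

**(b)** An estimator $\Psi\big((R_k(\tau_i)/\gamma)^{\theta_i},\,i=1,\dots,d\big)$ whose value does not depend on $\gamma$, where $\tau_i\ge1$ and $\theta_i>0$ are fixed and $\Psi$ is location and scale invariant. Write $H_i(u)=\tau_iu^{\tau_i-1}$ and $\mathcal V=\operatorname{span}(H_i-1)$. We require $\Psi$ to be continuous at $(\theta_i\langle v,H_i\rangle)_{i\le d}$ for a dense set of $v\in\mathcal V$. This covers Examples 1–3 of [9], with the value $0$ wherever their statistic is undefined.

**Proposition 2.** *Suppose **(H1)** holds and $\Lambda_n\to\infty$. Fix $\varepsilon_n=\varepsilon\in(0,\min(L/2,\log3))$. For each estimator $\tilde\rho_n$ of type (a) or (b), there is a constant $\kappa_n=\kappa\in(0,\phi(\varepsilon))$ such that*
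$$\mathcal R_n(\tilde\rho_n,\mathcal P_n^*)\to1,\qquad\text{whereas}\qquad\mathcal R_n(\hat\rho_n,\mathcal P_n)\to0.$$

Thus no choice of tuning parameters in (b) has the optimality property of Theorem 2, and the minimization in (5) cannot be replaced by least squares.

### 5.2 The effect of the exponents

The question in [9] was prompted by a family, indexed by $\delta\ge0$, whose computed asymptotic mean-squared error did not depend on $\delta$ although its simulated error did [9, Section 5.2]. This particular discrepancy has a direct explanation.

Let $M_\alpha$ be the mean of the $\alpha$-th powers of the $k$ log-excesses, and put $x_\alpha=\alpha^{-1}\log(M_\alpha/(\alpha!\,\gamma^\alpha))$. Under the assumptions made there,
$$\frac{\gamma x_\alpha}{A(n/k)}\xrightarrow{\mathbb P}\frac1\alpha\sum_{i=1}^\alpha(1-\rho)^{-i},\qquad\alpha=1,2,3,$$
and these limits strictly decrease in $\alpha$. The statistic that is inverted to estimate $\rho$ is
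$$Q_\delta=\frac{e^{(1+\delta)x_1}-e^{(1+\delta)x_2}}{e^{x_2}-e^{x_3}}\Big(\frac{e^{x_1}-e^{x_2}}{e^{2x_2}-e^{2x_3}}\Big)^\delta .$$
From $e^{cx}-e^{cy}=c(x-y)e^{c(x+y)/2}(1+O((x-y)^2))$ we get, for a constant $c_\delta$,
$$\frac{\log Q_\delta}{1+\delta}=c_\delta+\log\frac{x_1-x_2}{x_2-x_3}+\frac{1+2\delta}{1+\delta}\cdot\frac{x_1-x_3}2+O_P(A^2(n/k)).$$
The asymptotic bias therefore does depend on $\delta$ whenever $\sqrt kA^2(n/k)$ has a nonzero limit. The corresponding term in $\theta_i(\theta_i-1)$ is present in Lemma 1 of [9] but absent from its Lemma 2.

### 5.3 Concluding remarks

The risk (7) provides a criterion for comparing all estimators of $\rho$. It involves no third order parameter and, under **(H1)**–**(H3)**, one estimator is optimal for every accuracy and every level of misfit.

The result has three limitations. The sequence $k$ and the bound $\rho_{\min}$ are given. The misfit is measured in $L^2$, and another norm could favor another estimator. Finally, optimality is in the minimax sense, which does not exclude superefficiency at a fixed distribution.

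## 6 Proofs

The letter $C$ denotes constants that do not depend on $n$, $p$ or $\zeta$, and $w_j=w(j/(k+1))$. We use Bernstein's inequality in its moment form: for independent standard exponential $\xi_i$, real $c_i$ and $p\ge2$,
$$\Big\|\sum_ic_i(\xi_i-1)\Big\|_p\le C\Big(\sqrt p\,\Big(\sum_ic_i^2\Big)^{1/2}+p\max_i|c_i|\Big).\tag{10}$$

**Proof of Lemma 1.** For $r,r'>0$, the function $(1+r)u^r-1$ has integral zero, and
$$\langle(1+r)u^r-1,(1+r')u^{r'}-1\rangle=\frac{rr'}{1+r+r'}.$$
With $e^s=1+2r$ and $e^t=1+2r'$, this gives $\langle f_s,f_t\rangle=2e^{(s+t)/2}/(e^s+e^t)$, which is (4). The boundary case follows by continuity. The statements on angles and on $\phi$ follow from $\cos2\phi(x)=1/\cosh x$ and $\phi'(x)=1/(2\cosh x)$. In particular, $e_t$ is a unit vector orthogonal to $f_\eta$.

With $r=(e^t-1)/2$, we have $f_t(u)=e^{t/2}\big(u^r+\log u\int_0^1u^{rv}dv\big)$. Hence $|\partial_t^if_t|+|u\,\partial_u\partial_t^if_t|\le Cw^{i+1}$ for $i=0,1,2$. Putting $N(t)=\cosh((t-\eta)/2)f_t$, we can write
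$$e_t=\frac{N(t)-N(\eta)}{\sinh((t-\eta)/2)}=\frac{t-\eta}{\sinh((t-\eta)/2)}\int_0^1N'(\eta+v(t-\eta))\,dv .$$
The remaining claims follow. ∎

**Proof of Lemma 2.** The function $M$ is unchanged when $Y$ is replaced by $-Y$, so we may take $\sigma=1$. If $Y(f_\eta)\le0$, choose $\omega=\pi/2>\phi(\varepsilon)+\pi/4$ and any $t$ and $s$.

Suppose $Y(f_\eta)>0$. Put $x=\eta+\varepsilon$ and let $t$ attain the maximum $M(x)>0$. If $t\le x$, then $|t-\hat\eta|>|t-x|$, so $M(\hat\eta)>M(x)$, which is impossible. Thus $t=x+d$ with $d>0$, and
$$|Y(f_t)|\ge qY(f_\eta),\qquad q=\frac{\cos\phi(d)}{\cos\phi(\varepsilon)}.$$
Let $s$ be the sign of $Y(f_t)$, and write $\vartheta=\vartheta_t=2\phi((\varepsilon+d)/2)$. Since $f_t=\cos\vartheta\,f_\eta+\sin\vartheta\,e_t$, the inequality reads
$$sY(e_t)\ge\tan\omega\;Y(f_\eta),\qquad\omega:=\arctan\frac{q-s\cos\vartheta}{\sin\vartheta}.$$
This is the required inequality $Y(h_{t,s,\omega})\ge0$, and it remains to bound $\omega$ from below.

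By strict concavity, $\Delta=\vartheta-\phi(\varepsilon)-\phi(d)$ is nonnegative and vanishes only when $d=\varepsilon$. The addition formula gives
$$\tan\phi(\varepsilon)=\frac1{\sin\vartheta}\Big(\frac{\cos(\vartheta-\phi(\varepsilon))}{\cos\phi(\varepsilon)}-\cos\vartheta\Big).$$
Since $0\le\phi(d)\le\phi(d)+\Delta<\pi/2$, we obtain
$$\tan\omega-\tan\phi(\varepsilon)=\frac{\cos\phi(d)-\cos(\phi(d)+\Delta)}{\cos\phi(\varepsilon)\sin\vartheta}+(1-s)\cot\vartheta\ \ge\ 1-\cos\Delta+\frac{1-s}{\cosh(L/2)}.$$
So $\omega\ge\phi(\varepsilon)$. By compactness, $\Delta$ is bounded away from zero on $\{(\varepsilon,d)\in[0,L]^2:|d-\varepsilon|\ge\zeta\}$. As $d-\varepsilon=t-\eta-2\varepsilon$ and $\tan\phi(\varepsilon)<1$, the last assertion follows. ∎

**Proof of Lemma 3.** By Rényi's representation, we may take $X_{n-j+1,n}=U(e^{V_j})$ with $V_j=\sum_{i=j}^n\xi_i/i$. Put $t_j=\log(n/j)$ and $D_j=V_j-t_j$. Since $0\le\mathbb ED_j\le1/j$, inequality (10) gives
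$$\|D_j\|_p\le C\big(\sqrt{p/j}+p/j\big).\tag{11}$$
Let $\Omega=\{V_{k+1}\ge\log(n/(2k))\}$. Its complement is the event that a binomial variable with mean $2k$ is at most $k$. Chernoff's bound gives $\mathbb P(\Omega^c)\le e^{-k/4}$.

Let $\Gamma(t)=\int_u^1g(v)\,dv/v$ with $u=(n/k)e^{-t}$. On $\Omega$, for $j\le k+1$,
$$a^{-1}\log X_{n-j+1,n}=\text{const}+V_j+\Gamma(t_j)+\Delta_j,\qquad|\Delta_j|\le|\Gamma(V_j)-\Gamma(t_j)|+b_n/\sqrt k .$$
Distinguishing $|D_j|\le1$ from $|D_j|>1$, the envelope in **(U)** yields
$$|\Gamma(V_j)-\Gamma(t_j)|\le\min(1,3m_nk/j)|D_j|+\min(|D_j|,D_j^2).$$
The last term has $L^p$ norm at most $Cp/j$. This follows from (11), used with $p$ when $j<p$ and with $2p$ when $j\ge p$. Since $\min(1,x)\le x^{1/4}$,
$$\|\Delta_j\mathbb 1_\Omega\|_p\le C\big((m_nk/j)^{1/4}\sqrt{p/j}+p/j+b_n/\sqrt k\big).\tag{12}$$

For $h\in\mathcal H$, put $K_j=jh_j/k$ and $K_0=0$. On $\Omega$,
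$$\frac{Y(h)}a=W(h)+\frac1{\sqrt k}\sum_{j=1}^kh_j+\sqrt k\sum_{j=1}^kK_j\int_{j/k}^{(j+1)/k}g(u)\frac{du}u+\sqrt k\sum_{j=1}^kK_j(\Delta_j-\Delta_{j+1}).$$
The definition of $\mathcal H$ gives $|K_k|\le C$ and $|K_j-K_{j-1}|\le Cw_j^2/k$. It also gives $|K_j-uh(u)|\le Cw_j^2/k$ and $|h_j-h(u)|\le Cw_j^2/j$ for $j<k$ and $u\in[j/k,(j+1)/k]$. Moreover, $\sum_{j\le k}w_j^2/j\le C\log^3k$ and $\int_0^{1/k}|h|\le Ck^{-1}\log^2k$. Hence the second and third terms add up to $\sqrt k\langle1+g,h\rangle+O(k^{-1/2}\log^3k)$, uniformly in $h$.

Summing the fourth term by parts, we see that we may take
$$\Upsilon=C\Big(\frac{\log^3k}{\sqrt k}+\frac1{\sqrt k}\sum_{j=1}^kw_j^2|\Delta_j|+\sqrt k\,|\Delta_{k+1}|\Big)\mathbb 1_\Omega .$$
The moment bound follows from (12) and $k^{-1}\sum_{j\le k}w_j^2(k/j)^{3/4}\le C$. ∎

**Proof of Proposition 1.** We treat the event $E_n=\{\hat\eta>\eta+\varepsilon_n\}$, where $\eta=\eta(\rho_n)$, and may assume $\eta<L$. The other event is handled in the same way with $t<\eta$, because (4) and (8) depend only on distances. Write $\Lambda=\Lambda(F_n)$ and $\kappa=\kappa(F_n,\rho_n)$.

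Choose $\sigma$ so that $\langle\sigma g,f_\eta\rangle=\|g\|\cos\kappa$. Then $|\langle g,e_t\rangle|\le\|g\|\sin\kappa$, and so
$$\sigma\sqrt k\,\langle1+g,h_{t,s,\omega}\rangle\le-\Lambda\sin(\omega-\kappa).$$
By Lemma 3, on $E_n\cap\Omega$ the triple given by Lemma 2 satisfies
$$\sigma W(h_{t,s,\omega})+\Upsilon\ \ge\ \Lambda\sin(\omega-\kappa)\ \ge\ z_n'.\tag{13}$$
Introduce
$$\Xi=|W(f_\eta)|+|W(e_\eta)|+\Big(\int_\eta^LW(\partial_te_t)^2dt\Big)^{1/2}.$$
By Lemma 1, (10) and Minkowski's inequality, $\|\Xi\|_p\le C(\sqrt p+pk^{-1/2}\log^3k)$. By the Cauchy–Schwarz inequality, $|W(h_{t,s,\omega})|\le C\Xi$ and, for $\zeta\in(0,1)$,
$$|W(h_{t,s,\omega})-W(h_{t',s,\omega'})|\le C\sqrt\zeta\;\Xi\qquad\text{if }|t-t'|\le2\zeta\text{ and }|\omega-\omega'|\le2\zeta.\tag{14}$$
Finally, uniformly over unit vectors $h\in\mathcal H$,
$$k^{-1}\sum_{j\le k}h_j^2\to1,\qquad\max_{j\le k}|h_j|\le C\log^2k.\tag{15}$$

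*(i)* Here $\Xi=O_P(1)$ and $\Upsilon=o_P(1)$. Since $z'_n$ is bounded below and $\Lambda\to\infty$, we have $\liminf(\phi(\varepsilon_n)-\kappa)\ge0$. Fix $\zeta\in(0,1)$. Over triples with $\omega\ge\phi(\varepsilon_n)+\min(c_\zeta,\zeta)$, the middle term of (13) tends to infinity uniformly. These triples therefore contribute a probability $o(1)$.

Every other triple supplied by Lemma 2 has $s=1$, $|t-\eta-2\varepsilon_n|\le\zeta$ and $|\omega-\phi(\varepsilon_n)|\le\zeta$. If triples with these three properties exist, fix a deterministic one and call its kernel $h_n^*$. By (13) and (14),
$$\mathbb P(E_n)\le\mathbb P\big(\sigma W(h_n^*)+C\sqrt\zeta\,\Xi+\Upsilon\ge z_n'\big)+o(1).$$
By (15) and Lindeberg's theorem, $\sigma W(h_n^*)$ is asymptotically standard Gaussian. Let $n\to\infty$ and then $\zeta\to0$.

*(ii)* Take $p=y_n^2$. Then $\|\Xi\|_p\le Cy_n$ and $\|\Upsilon\|_p=o(y_n)$. Fix a small $\zeta>0$. By Markov's inequality, for large $n$ we have $\Xi\le eCy_n$ and $\Upsilon\le\zeta y_n$ outside an event of probability at most $2e^{-y_n^2}$. The triples admit a $\zeta$-net whose size $N_\zeta$ does not depend on $n$. By (13) and (14),
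$$\mathbb P(E_n)\le e^{-k/4}+2e^{-y_n^2}+N_\zeta\sup_{h\in\mathcal H,\ \|h\|=1}\mathbb P\big(\sigma W(h)\ge(1-C\sqrt\zeta)y_n\big).$$
We have $\log\mathbb Ee^{x(\xi_1-1)}=(1+O(x))x^2/2$ as $x\to0$. So (15) gives $\log\mathbb Ee^{\lambda\sigma W(h)}=(1+o(1))\lambda^2/2$, uniformly for $0\le\lambda\le y_n$. By Chernoff's bound, the supremum is at most $\exp(-(1+o(1))(1-C\sqrt\zeta)^2y_n^2/2)$. Since $y_n^2=o(k)$ and $\zeta$ is arbitrary, the claim follows. ∎

The lower bounds use the following distributions. Let $v$ be continuous on $[0,1]$ with $\langle v,1\rangle=0$ and $\|v\|=1$. Let $\lambda>\Lambda_n$ satisfy $\lambda\sup|v|/\sqrt k<m_n/2\le1/2$. Define $F_{v,\lambda}$ by $U(t)=t$ for $1\le t\le n/k$, continued by (6) with $a=1$ and $g=\lambda v/\sqrt k$ on $(0,1]$.

**Lemma 4.** *Let $\rho\in[\rho_{\min},0)$. Suppose that $v=f_{\eta(\rho)}$, or that the angle between $v$ and $f_{\eta(\rho)}$ is less than $\kappa_n$. Then, for every estimator $\tilde\rho$, both error probabilities at $(F_{v,\lambda},\rho)$ are at most $\mathcal R_n(\tilde\rho,\mathcal P_n^*)$.*

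**Proof.** A distribution whose local index eventually equals $\gamma+ct^\rho$, with $\gamma>0$ and $c\ne0$, satisfies (1). If $v=f_{\eta(\rho)}$, the pair thus belongs to $\mathcal P_n^*$.

Otherwise, replace the local index $1+g(u)$ on $(0,u_0)$ by $1+g(0+)+u^{-\rho}$. The new distribution satisfies (1) with parameter $\rho$. As $u_0\to0$ with $n$ fixed, its parameters $a$ and $g$ converge uniformly to the original ones. The constraints on the envelope, the signal and the angle are strict for $F_{v,\lambda}$, so the new pair lies in $\mathcal P_n^*$ for small $u_0$. The law of the sample changes by at most $ku_0$ in total variation. Let $u_0\to0$. ∎

**Proof of Theorem 1.** By passing to subsequences, we may assume that $z_n\to z\in(0,\infty]$. Put
$$\varepsilon'=\varepsilon_n+1/n,\qquad\kappa'=\max(\kappa_n-1/n,0),\qquad\lambda=(1+1/n)\Lambda_n.$$
By **(H2)**, there is a fixed $\eta_->0$ such that $\eta_+=\eta_-+2\varepsilon'\le L$ for large $n$. By Lemma 1, there are orthonormal centered functions $\bar f$ and $h$ with
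$$f_{\eta_\pm}=\cos\phi(\varepsilon')\,\bar f\pm\sin\phi(\varepsilon')\,h.\tag{16}$$
Here $\bar f$ is a bounded multiple of $f_{\eta_-}+f_{\eta_+}$, and $h$ is a bounded multiple of a divided difference of $t\mapsto f_t$. Since $\eta_->0$, the functions $\bar f$, $h$, $u\bar f'(u)$ and $uh'(u)$ are continuous on $[0,1]$ and bounded uniformly in $n$. Set
$$v_\pm=\cos(\phi(\varepsilon')-\kappa')\,\bar f\pm\sin(\phi(\varepsilon')-\kappa')\,h .$$
The angle between $v_\pm$ and $f_{\eta_\pm}$ is $\kappa'$. By **(H1)**, Lemma 4 applies for large $n$ to the laws $P_\pm$ given by $F_{v_\pm,\lambda}$. The event $\{\eta(\tilde\rho)>\eta_-+\varepsilon'\}$ is an error under $P_-$, and its complement is an error under $P_+$. Therefore
$$\mathcal R_n(\tilde\rho,\mathcal P_n^*)\ge\frac12\int\min(dP_-^{\otimes n},dP_+^{\otimes n}).\tag{17}$$
(For fixed $\kappa>\phi(\varepsilon)$ one can instead take $v_\pm=\bar f$, which gives the bound $1/2$ mentioned in Section 2.)

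We now expand $l=\log(dP_+/dP_-)$. Put
$$\mu=\lambda/\sqrt k,\qquad\nu=\mu\sin(\phi(\varepsilon')-\kappa'),\qquad G_\pm(t)=\mu v_\pm(e^{-t}),\qquad H(t)=h(e^{-t}).$$
Then $\mu\to0$, $k\nu^2\sim z_n^2$, $|G_\pm|+|G_\pm'|\le C\mu$ and $G_+-G_-=2\nu H$.

The two laws agree below $n/k$, where $l=0$, and both give mass $k/n$ to $(n/k,\infty)$. Given $X>n/k$, the variable $\log(kX/n)$ has density $e^{-t_\pm}/(1+G_\pm(t_\pm))$ at $x$, where $t_\pm$ solves $\int_0^{t_\pm}(1+G_\pm)=x$. Subtracting the two equations gives
$$t_--t_+=(1+O(\mu))\,2\nu\int_0^{t_-}H .$$
Consequently, above the threshold,
$$l=2\nu S(t_-)+O\big(\mu\nu(1+t_-)\big),\qquad S(t)=\int_0^tH-H(t).$$
Under $P_-$ and given an exceedance, $t_-$ is standard exponential. Integration by parts shows that $\int_0^\infty S^2e^{-t}dt=\int_0^\infty H^2e^{-t}dt=1$. Since $|l|\le C\nu(1+t_-)$, it follows that
$$n\,\mathbb E_-l^2=(4+o(1))z_n^2,\qquad n\,\mathbb E_-\big(|l|^3e^{|l|}\big)=O(\nu z_n^2).\tag{18}$$

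Let $\alpha=\mathbb E_-e^{l/2}=1-\frac12\mathbb E_-(e^{l/2}-1)^2$, and define a probability measure by $dQ=\alpha^{-1}e^{l/2}dP_-$. By (18), $\alpha^n=\exp(-(1+o(1))z_n^2/2)$. We also have $\mathbb E_-(e^l-1)=0$ and $le^{l/2}-(e^l-1)=O(|l|^3e^{|l|})$. Hence
$$n\mathbb E_Ql=O(\nu z_n^2),\qquad n\mathbb E_Ql^2=(4+o(1))z_n^2,\qquad n\mathbb E_Q|l|^3=O(\nu z_n^2).$$
With $\mathcal L=\sum_{i\le n}l(X_i)$, the integral in (17) equals $\alpha^n\,\mathbb E_{Q^{\otimes n}}e^{-|\mathcal L|/2}$.

If $z<\infty$, Lyapunov's theorem shows that $\mathcal L$ converges under $Q^{\otimes n}$ to $2zN$, with $N$ standard Gaussian. The integral then tends to $e^{-z^2/2}\,\mathbb Ee^{-z|N|}=2\bar\Phi(z)$.

If $z=\infty$, then $\mathbb E_{Q^{\otimes n}}|\mathcal L|=O(\nu z_n^2+z_n)=o(z_n^2)$. By Jensen's inequality, the integral is at least $\exp(-(1+o(1))z_n^2/2)$. Since $\log\bar\Phi(x)\sim-x^2/2$ as $x\to\infty$, the result follows in both cases. ∎

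**Proof of Theorem 2.** Again we may assume that $z_n\to z\in(0,\infty]$. Along any sequence $(F_n,\rho_n)\in\mathcal P_n$ we have $b_n=0$, $\Lambda(F_n)\to\infty$ and $z_n'\ge z_n$. Choose a sequence attaining the supremum in (7) up to a factor $1+o(1)$. Apply Proposition 1(i) if $z<\infty$, and Proposition 1(ii) with $y_n=z_n$ otherwise. This gives the upper bound. The lower bound is Theorem 1, because $\mathcal P_n^*\subset\mathcal P_n$. ∎

**Proof of Corollaries 1 and 2.** Since $\rho<0$, the uniform inequalities for extended regular variation [17, Theorems B.2.18 and B.3.10] provide a function $A_0\sim A$ such that
$$\sup_{\lambda\ge1/2}\big|\log\ell(\lambda t)-\log\ell(t)-A_0(t)K_\rho(\lambda)\big|$$
is $o(A(t))$ under (1), and $O(A(t)B(t))$ under **(C)**. Thus **(U)** holds with $m_n$ of order $|A(n/k)|$ and
$$a=\gamma+\frac{A_0(n/k)}{1-\rho},\qquad g(u)=\frac{A_0(n/k)}a\Big(u^{-\rho}-\frac1{1-\rho}\Big).$$
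The remainder is $b_n=o(\Lambda_n^*)$ in Corollary 1 and $b_n=o(1)$ in Corollary 2. For this $g$, we have $\Lambda(F)\sim\Lambda_n^*$ and $\kappa(F,\rho)=0$. Corollary 1 follows from Proposition 1(ii) with $y_n=\Lambda(F)\sin\phi(\varepsilon)$, because $2\sin^2\phi(\varepsilon)=1-1/\cosh\varepsilon$.

For Corollary 2, let $x\in\mathbb R$ and $c>|x|$. Apply Proposition 1(i) with $\eta(\rho_n)=\eta(\rho)-c/\Lambda_n^*$ and $\varepsilon_n=(x+c)/\Lambda_n^*$. Then $\kappa(F,\rho_n)=2\phi(c/(2\Lambda_n^*))$. Since $\phi'(0)=1/2$, we have $z_n'\to x/2$. Therefore
$$\limsup\mathbb P\big(\Lambda_n^*(\hat\eta-\eta(\rho))>x\big)\le\bar\Phi(x/2)\qquad\text{for all }x\in\mathbb R .$$
By symmetry, the same bound holds for $-\Lambda_n^*(\hat\eta-\eta(\rho))$. The two bounds together give convergence to $\mathcal N(0,4)$. The delta method yields (9). ∎

**Proof of Proposition 2.** For any fixed $\kappa<\phi(\varepsilon)$, the risk of $\hat\rho_n$ tends to zero by Proposition 1(i). By Lemma 4, it remains to find $\eta\in(0,L]$ and a fixed $v$, at an angle less than $\phi(\varepsilon)$ from $f_\eta$, such that under $F_{v,2\Lambda_n}$ the estimator $\eta(\tilde\rho_n)$ converges in probability to a point outside $[\eta-\varepsilon,\eta+\varepsilon]$.

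Under this law, Lemma 3 and the bound on $\Xi$ show that $Y(f_t)/(2\Lambda_n)\to\langle v,f_t\rangle$ in probability, uniformly in $t$. They also give
$$\frac{\sqrt k}{2\Lambda_n}\big(R_k(\tau_i)^{\theta_i}-1\big)\xrightarrow{\mathbb P}\theta_i\langle v,H_i\rangle.\tag{19}$$
Below, $v$ is specified up to normalization.

*Type (a).* Take $\varepsilon'\in(\varepsilon,\min(L/2,\log3))$, $\eta=L/4$ and $x=\eta+\varepsilon'$. Put $p=\tanh(\varepsilon'/2)<1/2$ and $q=\tanh((t-x)/2)$. By (4), $e=2\partial_tf_t|_{t=x}$ is a unit vector with $\langle e,f_t\rangle=q\sqrt{1-q^2}$. Let $v=f_\eta-\langle f_\eta,e\rangle e$. The sine of its angle with $f_\eta$ is
$$p\sqrt{1-p^2}<\frac p{\sqrt{1+p^2}}=\sin\phi(\varepsilon').$$
This inequality is also strict at $\varepsilon'=\varepsilon$, so the angle is less than $\phi(\varepsilon)$ for $\varepsilon'$ close to $\varepsilon$. On the other hand,
$$0<\langle v,f_t\rangle=\sqrt{(1-p^2)(1-q^2)}\Big(1+\frac{p^2q^2}{1+pq}\Big)\le\sqrt{1-p^2}\,\sqrt{1-q^2}\,\Big(1+\frac{q^2}2\Big).$$
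Since $(1-q^2)(1+q^2/2)^2<1$ for $q\ne0$, the unique maximum of $\langle v,f_t\rangle$ is at $t=x$. Hence $\eta(\tilde\rho_n)\to\eta+\varepsilon'$ in probability.

*Type (b).* Choose $\eta_-\in(0,L-2\varepsilon)$ different from every $\log(2\tau_i-1)$. Let $\eta_+=\eta_-+2\varepsilon'$, take $h$ from (16), and let $\Pi$ be the orthogonal projection on $\mathcal V$. Distinct powers are linearly independent, so $h\notin\mathcal V$ and $\|\Pi h\|<1$, including at $\varepsilon'=\varepsilon$. By continuity, we may fix $\varepsilon'>\varepsilon$ with $\eta_+\le L$ and $\sin\phi(\varepsilon')\|\Pi h\|<\sin\phi(\varepsilon)$. For $v_0\in\mathcal V$, put
$$v_\pm=f_{\eta_\pm}\mp\sin\phi(\varepsilon')\,\Pi h+v_0 .$$
If $v_0$ is small, then $\|v_\pm-f_{\eta_\pm}\|<\sin\phi(\varepsilon)$, so both angles are less than $\phi(\varepsilon)$. By (16), $\Pi v_+=\Pi v_-$, so the vectors $(\theta_i\langle v_\pm,H_i\rangle)_{i\le d}$ coincide. Choose $v_0$ so that $\Psi$ is continuous at this common vector.

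By (19) and the invariance of $\Psi$, the estimator $\eta(\tilde\rho_n)$ has the same limit in probability under the two laws. Since $\eta_+-\eta_->2\varepsilon$, this limit is at a distance greater than $\varepsilon$ from one of $\eta_-$ and $\eta_+$. ∎
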